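# Recovering an Unobserved Protected Attribute from the Complaints of an Arbitrary Auditor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Most fairness methods need the protected attribute, yet many deployed systems have only a population sample and a set of complaints. Complaints are a biased sample, and existing ways to use them restrict either the attributes that the auditor reads or the form of the auditor's rule. We allow an auditor who reads everything, sorts records into at most $2^b$ tiers by an arbitrary unknown rule, and also flags privileged individuals, though at a lower rate. The causal graph is unknown and is unrestricted away from the proxies. We assume discrete attributes, generic proxy mechanisms with boundedly many parents, and a reviewed region that is not too thin. We prove that $2b+O(\log b)$ proxies determine the entire joint distribution of the data and a binary protected attribute, and that $2b-1$ proxies do not. For any fixed number of hidden subgroups, $O(b)$ proxies suffice. Any fairness method that needs the protected attribute can then be run as if it had been recorded. When only marginalized individuals are flagged, we also give sample and time bounds.

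**Keywords:** causal fairness; selection bias; identifiability

## 1. Introduction

Causal approaches to fair classification start from the joint distribution of the data and a protected attribute [2,3]. That attribute is often not collected. Galhotra, Shanmugam, Sattigeri and Varshney [1] proposed to compensate with records flagged by an auditor. If all flagged individuals belong to one group, the protected attribute is constant among them. Its children in the causal graph, called proxies, can then be detected through conditional independences that hold in the complaints but not in the population.

This approach has three limits. It returns the proxies, but not the size of any disparity. It needs every complaint to come from the marginalized group. It also needs proxies that the auditor ignores. The last requirement is the most serious: a flag that depends on the classifier's decision is a descendant of all the classifier's inputs, so conditioning on it d-connects all of them.

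**Example 1.** *A lender may not record ethnicity. An ombudsman reads each rejected application in full and places it in one of eight priority tiers, following an unwritten rule. Within each tier, minority applicants are referred back to the lender more often than other applicants. The lender sees the referred files, but not the tiers or the referral rates. Can it work out how its classifier treats the minority, including the applicants it accepted?*

We show that it can, given enough proxies. A coarse rule cannot imitate the many different values that the proxies give to the odds of group membership. The relevant measure of the auditor is therefore the number of bits in a tier label, however many attributes were read to produce that label.

**Contributions.**

1. For a binary protected attribute, $2b+O(\log b)$ proxies identify its conditional distribution at every record, against every auditor with $2^b$ tiers. If the flag rates come from a countable set fixed in advance, $b+O(\log b)$ proxies suffice (Theorem 1).
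2. For any fixed number of hidden subgroups, $O(b)$ proxies suffice (Theorem 2). The main tool is a cancellation theorem for sums of exponentials of bounded-degree polynomials.
3. Under explicit quantitative conditions, we give an estimator whose sample size is logarithmic in the number of attributes, and a polynomial-time variant (Theorem 3).
4. Both leading constants in Theorem 1 are optimal. Below the thresholds, a perfectly fair classifier is indistinguishable from a highly unfair one (Theorem 4).

## 2. Problem Setup

A record is $x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, where $2\le|\mathcal X_i|\le q$. A *$T$-fibre* is the set of records obtained by fixing all attributes outside $T$. A function has *order at most $d$* if it is a sum of functions of at most $d$ attributes each. We write $\log$ for the binary logarithm. Table 1 collects the notation.

**Table 1.** Notation.

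| Symbol | Meaning |
|---|---|
| $H$, $K$ | Hidden class, number of classes |
| $S$ | Indicator of the marginalized group |
| $C$, $m$ | Set of proxies, its size |
| $P$, $Q$ | Distributions of the population and of the complaints |
| $t(x)$, $t_k(x)$ | $\Pr(S=1\mid x)$, $\Pr(H=k\mid x)$ |
| $w_0,w_1$ | Flag rates in the two groups |
| $\Omega$, $L=2^b$ | Reviewed records, bound on the number of tiers |

**Causal model.** The unobserved class $H\in\{1,\dots,K\}$ is a root of an unknown causal DAG. We set $S=1$ when $H\in\Sigma$, where $\Sigma$ is a nonempty proper set of classes. For $K=2$, $H$ is just $S$. Larger $K$ allows subgroups on both sides.

Among the variables that generate a record, the children of $H$ are $m$ observed attributes, the *proxies*. Each proxy $i$ has as parents $H$ and a set $pa(i)$ of at most $d-1$ observed attributes. The rest of the graph may be dense and may contain arbitrary hidden variables. We assume that $P$ is positive. We do not assume faithfulness.

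Let $\theta$ consist of the prior $(\pi_k)$ of $H$ and the conditional probability tables $p_i$ of the proxies, all positive. "Almost every $\theta$" refers to Lebesgue measure.

**Interventional fairness.** Following [2], an output $Y'$ is fair for admissible attributes $\mathcal A$ if $\Pr(Y'\mid do(S=s),do(\mathcal A=a))$ does not depend on $s$.

**Complaint set.** An individual with record $x$ and $S=s$ is flagged ($F=1$) with probability $w_s(x)$. The dependence on $s$ can come from self-reporting or from cues that are not in the record.

**Assumption 1.** *There is a nonempty set $\Omega\subseteq\mathcal X$ outside which $w_0=w_1=0$. On $\Omega$ we have $w_1>w_0\ge0$, and the pair $(w_0,w_1)$ takes at most $L=2^b$ values.*

The level sets of this pair are the *tiers*. They are arbitrary sets, so they may depend on the output of any deterministic classifier. An auditor as in [1], who reads $j$ attributes and a binary decision, has $w_0=0$ and at most $2q^j$ tiers. The dataset $D$ is drawn from $P$, and the complaint set $D'$ is drawn from

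$$Q(x)\propto P(x)\big[w_0(x)+(w_1(x)-w_0(x))\,t(x)\big].\tag{1}$$

**Reviewed region.** The set $\Omega$ is the support of $Q$. Its *thickness* $\rho_e$ is the minimum, over $|T|\le e$, of the fraction of $T$-fibres that lie inside $\Omega$. If all records are reviewed, $\rho_e=1$. If only the records rejected by a majority vote of $n$ binary attributes are reviewed, $\rho_e\to1/2$ as $n$ grows.

The first lemma is an instance of the usual factorization of causal models [4].

**Lemma 1.** *We have $t_k=e^{\ell_k}/\sum_je^{\ell_j}$, where the scores*
$$\ell_k(x)=\ln\pi_k+\sum_{i\in C}\ln p_i(x_i\mid x_{pa(i)},k)$$
*have order at most $d$.*

**Proof.** Only the prior and the proxy tables involve $H$, and they involve no other hidden variable. Integrating out the other hidden variables gives $\Pr(H=k,X=x)=e^{\ell_k(x)}\mu(x)$, where $\mu$ does not depend on $k$. □

## 3. Problem Statement and Solution Approach

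We first state the problem and work through a small case. We then treat two classes, many classes, and finite samples.

An *explanation* of $(P,Q)$ consists of at most $K$ classes, a nonempty proper subset $\Sigma'$ of them, scores $\ell'_k$ of order at most $d$, and an auditor satisfying Assumption 1, such that (1) holds with the resulting $t'$. By Lemma 1, every causal model of Section 2 that produces $(P,Q)$ gives an explanation, whatever its graph and parameters. An explanation need not be generic, or even causal. After absorbing the normalizing constant into its rates, it satisfies

$$w_0+(w_1-w_0)\,t=v_0+(v_1-v_0)\,t'\quad\text{on }\Omega,\tag{2}$$

where $v_1>v_0$ and the pair $(v_0,v_1)$ takes at most $L$ values.

**Problem 1.** *Determine when $t$ is identified, meaning that every explanation has $t'=t$ on all of $\mathcal X$. In that case, estimate $t$ from $D$ and $D'$.*

Suppose that $K=2$, $d=1$ and $w_0=0$, and that one tier contains four records which differ only in two binary proxies. On that tier, $h=P/Q$ equals $z(1+U)$, where $U=(1-t)/t$ and $z$ is an unknown constant. Lemma 1 gives $U_{00}U_{11}=U_{01}U_{10}$. If both proxies affect the odds, then

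$$z=\frac{h_{00}h_{11}-h_{01}h_{10}}{h_{00}+h_{11}-h_{01}-h_{10}},\qquad t=z/h.$$

This is the mechanism behind identification from unbiased positive samples [5,6]. In our setting the tiers are unknown, and a rival explanation chooses its own. A tier may also contain no two neighbouring records. We therefore show that two different posteriors cannot be affinely related on *any* large set. The next lemma shows that a wrong explanation is wrong on a large set.

**Lemma 2.** *(i) The functions of order at most $e$ in $m$ attributes are spanned by at most $(mq)^e$ functions with values in $\{0,1\}$. (ii) A nonzero function of order at most $e$ on $\mathcal X$ is nonzero on at least $\rho_eq^{-e}|\mathcal X|$ records of $\Omega$.*

**Proof.** Choose a reference value $0$ for each attribute. The products $\prod_{i\in T}\mathbf 1\{x_i=a_i\}$, with $|T|\le e$ and all $a_i\neq0$, span these functions. In $m$ attributes there are at most $(1+m(q-1))^e\le(mq)^e$ of them.

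For (ii), take a product that has a nonzero coefficient and the largest $|T|$. On any $T$-fibre, the alternating sum of the function over $\prod_{i\in T}\{0,a_i\}$ equals this coefficient up to sign. Hence each $T$-fibre inside $\Omega$ contains a record where the function is nonzero. □

### 3.1. Two Hidden Classes

Positive numbers are *multiplicatively independent* if their logarithms are linearly independent over $\mathbb Q$. By Lemma 2(i), a rival's odds on a fibre contain few such numbers. The next lemma will force them to contain many.

**Lemma 3.** *Let $\lambda_1,\dots,\lambda_p>0$, with $p\ge3$, be algebraically independent over a field $\Bbbk\subset\mathbb R$, and let $\xi_1,\xi_2\in\mathbb R$ be arbitrary. Let $O_x$, $x\in E$, be distinct squarefree monomials in the $\lambda_j$. For each $x$, let $\varphi_x$ be a nonconstant Möbius map over $\Bbbk(\xi_1,\xi_2)$ that has a zero or a pole outside $\{0,\infty\}$ and satisfies $0<\varphi_x(O_x)<\infty$. Then at least $|E|/\big(8\binom p3\big)-1$ of the numbers $\varphi_x(O_x)$ are multiplicatively independent.*

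**Proof.** The field $\Bbbk_x=\Bbbk(\xi_1,\xi_2,O_x)$ has transcendence degree at most 3 over $\Bbbk$. So there is a set $J_x$ of three indices such that the remaining $\lambda_j$ are algebraically independent over $\Bbbk_x$. Classify $x$ by $J_x$ and by the three exponents of $O_x$ on $J_x$. Some class $E'$ has at least $|E|/\big(8\binom p3\big)$ elements. Fix $x\in E'$.

For $j\notin J_x$, let $\mu_j=1/\lambda_j$ if $\lambda_j$ occurs in $O_x$, and let $\mu_j=\lambda_j$ otherwise. Then $\Bbbk_x[\mu]$ is a polynomial ring. For $y\in E'\setminus\{x\}$, the ratios $V_y=O_y/O_x$ are distinct nonconstant squarefree monomials in the $\mu_j$.

For nonzero $\zeta\in\Bbbk_x$, the polynomial $V_y-\zeta$ is irreducible, because it has degree one in some variable and the two coefficients are coprime. Different pairs $(y,\zeta)$ give non-associate polynomials. The hypothesis on $\varphi_y$ says that some $V_y-\zeta$ occurs with exponent $\pm1$ in the rational function $\varphi_y(O_xV_y)$. It occurs in no $\varphi_{y'}(O_xV_{y'})$ with $y'\ne y$. Unique factorization now rules out every multiplicative relation among the numbers indexed by $E'\setminus\{x\}$. □

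**Theorem 1.** *Let $K=2$, and put*
$$\Delta=\log(1/\rho_d)+(d+3)\log m+5d\log q+1.$$
*Fix a countable set $\mathcal W\subset[0,1]$, such as the rationals in $[0,1]$. For almost every $\theta$, the following hold simultaneously for all auditors and all choices of the other mechanisms.*

*(a) If $m>2b+\Delta$, then $t$ is identified.*

*(b) If $m>b+\Delta$ and the true flag rates lie in $\mathcal W$, then $t$ is identified.*

**Proof.** By Lemma 1, the odds $O_x=t(x)/(1-t(x))$ equal $\lambda_0\prod_{i\in C}\lambda_i(x_i,x_{pa(i)})$. Here $\lambda_0$ is the prior odds, and each other $\lambda$ is the ratio of two corresponding table entries. The number $p$ of these quantities satisfies $3\le p\le1+mq^d$.

Any positive vector with one entry above 1 and one below 1 is the entrywise ratio of two positive distributions. Hence the image of the rational map $\theta\mapsto\lambda$ contains an open set. A nonzero polynomial in $\lambda$ therefore vanishes only on a null set of $\theta$. So for almost every $\theta$, the $\lambda$'s are algebraically independent over the countable field $\Bbbk=\mathbb Q(\mathcal W)$. Fix such a $\theta$.

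Suppose that an explanation has $t'\ne t$. Apply Lemma 2(ii) to the difference of the two log-odds, and average over $C$-fibres. Some $C$-fibre contains at least $\rho_dq^{-d}2^m$ records of $\Omega$ with $t'\ne t$. Among these records, choose a set $E$ as follows.

- In case (a), both pairs of rates are constant on $E$, and $|E|\ge\rho_dq^{-d}2^{m-2b}$.
- In case (b), the pair $(v_0,v_1)$ is constant on $E$, and $|E|\ge\rho_dq^{-d}2^{m-b}$.

By (2), we have $t'(x)=\alpha+\beta t(x)$ on $E$, where
$$\alpha=\frac{w_0(x)-v_0}{v_1-v_0},\qquad\beta=\frac{w_1(x)-w_0(x)}{v_1-v_0}>0.$$
These numbers lie in a single field $\Bbbk(\xi_1,\xi_2)$. In case (a) take $(\xi_1,\xi_2)=(\alpha,\beta)$, and in case (b) take $(v_0,v_1)$. The rival's odds at $x$ are $\varphi_x(O_x)$, where
$$\varphi_x(z)=\frac{\alpha+(\alpha+\beta)z}{(1-\alpha)+(1-\alpha-\beta)z}.$$
This map has determinant $\beta\neq0$. Its zero and its pole both lie in $\{0,\infty\}$ only if $(\alpha,\beta)$ is $(0,1)$ or $(1,-1)$. The first case contradicts $t'(x)\ne t(x)$, and the second contradicts $\beta>0$. The monomials $O_x$ are distinct on a $C$-fibre, so Lemma 3 applies.

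By Lemma 2(i), the rival's log-odds on the fibre lie in a $\mathbb Q$-vector space of dimension at most $(mq)^d$. Since $8\binom p3\le\frac43(p-1)^3$, we obtain
$$|E|\le\tfrac43(mq^d)^3\big((mq)^d+1\big)\le2m^{d+3}q^{4d}.$$
This contradicts the lower bound on $|E|$ in both cases. □

In case (a), the auditor may know $\theta$ and choose both tiers and rates in order to mislead. In case (b), the tiers may still depend on $\theta$.

**Corollary 1.** *In the setting of Theorem 1:*

*(i) Attaching an independent label $\hat S\sim\mathrm{Bernoulli}(t(x))$ to each record of $D$ gives a sample distributed exactly as if $S$ had been recorded. Any procedure that uses $S$ keeps its guarantees on this sample.*

*(ii) For fixed other mechanisms and almost every $\theta$, the pair $(P,Q)$ determines $C$. It is the set of attributes that no set of other attributes makes conditionally independent of $S$.*

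**Proof.** Part (i) is immediate. For (ii), let $i\notin C$, and keep only the attributes up to $i$ in a topological order. By Lemma 1, the posterior of $S$ given these attributes does not involve $x_i$. So $X_i$ is independent of $S$ given its observed predecessors.

For $i\in C$, each such independence is a system of polynomial equations in $\theta$. The system fails when table $i$ depends on $S$ alone and all other tables ignore $S$, because $t$ is then a nonconstant function of $x_i$ alone. Hence it fails for almost every $\theta$. □

Part (ii) solves the proxy identification problem of [1] in our setting, even if the complaints satisfy no conditional independence. Part (i) addresses the question raised there of extending [2,3] to an unobserved protected attribute. Those methods retain their own causal assumptions.

### 3.2. Many Hidden Classes

For $K>2$ the odds are no longer monomials, and we need a different argument. We find a cube inside a common tier and show that an identity on this cube must cancel formally. The first step is the box lemma of Erdős [7].

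**Lemma 4.** *Let $E$ have density at least $\alpha$ in a product of $M$ finite sets, each of size greater than $MR^2\alpha^{-R^M}$. Then $E$ contains a product of $M$ sets of size $R$.*

**Proof.** Draw $R$ independent uniform elements from each factor. By Jensen's inequality, applied once per factor, all $R^M$ resulting points lie in $E$ with probability at least $\alpha^{R^M}$. The probability of a repeated draw is smaller than this. □

A *term of degree at most $d$* on a set $I$ is a function
$$u(z)=\prod_{\emptyset\ne T\subseteq z}u_T$$
of finite subsets $z\subseteq I$. Its *weights* $u_T$ are positive, and equal 1 when $|T|>d$. Real terms are exactly the exponentials of multilinear polynomials of degree at most $d$ with constant coefficient zero.

Let $\Gamma$ be the multiplicative group of positive reals. Its group ring $\mathbb R[\Gamma]$ consists of formal sums $\sum c_j[g_j]$. We use the standard fact that the group ring of a torsion-free abelian group over a field is an integral domain.

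**Lemma 5.** *For all $d$ and $R$ there is an $M$ with the following property. Let $u_1,\dots,u_R$ be real terms of degree at most $d$ on $\{1,\dots,M\}$, and suppose that $\sum_jc_ju_j(z)=0$ for all $z$. Then for some $i$, we have $\sum_jc_j[u_j(\{i\})]=0$ in $\mathbb R[\Gamma]$.*

**Proof.** Let $\mathbb F$ be any ordered field. The terms of degree at most $d$ on $I$ with weights in $\mathbb F$ form a torsion-free abelian group $G_d(I)$. Restriction to a subset of $I$ induces a homomorphism of group rings.

*Claim. If $I$ is infinite and $f\in\mathbb F[G_d(I)]$ evaluates to zero at every finite $z$, then $f$ restricts to the zero element of the group ring on some infinite subset of $I$.*

The claim implies the lemma. Vanishing at a given $z$, and failing to cancel at a given $i$, are first-order conditions on the $c_j$ and the weights. If the lemma failed for every $M$, the compactness theorem would give an ordered field and a sum on $I=\mathbb N$ that vanishes at every $z$ and cancels at no $i$. This contradicts the claim.

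We prove the claim by induction on $d$. By Ramsey's theorem, shrink $I$ so that, for each $e\le d$, any two terms of $f$ have equal weights on all $e$-sets or on none. Merge equal terms. Suppose for a contradiction that a nonempty sum $f=\sum_jc_ju_j$ remains, with distinct terms and nonzero coefficients.

*Base case.* Let $d=1$. Choose distinct elements $i_j\in I$ for $j\ge2$. For each of them, apply the operator
$$g(z)\mapsto g(z\cup\{i_j\})-u_j(\{i_j\})\,g(z),$$
and then evaluate at $z=\emptyset$. Every term except the first is annihilated, which gives
$$0=c_1\prod_{j\ge2}\big(u_1(\{i_j\})-u_j(\{i_j\})\big).$$
Each factor is nonzero, a contradiction.

*Inductive step.* Let $d\ge2$. Group the terms into $r$ families according to their weights on $d$-sets, and choose representatives $u^{(1)},\dots,u^{(r)}$. Split $I$ into a set $I_0$ of size $r\cdot r!$ and an infinite set $Y$. For $z\subseteq I_0$ and finite $y\subseteq Y$, put
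$$f_{z,k}(y)=\sum_{j\text{ in family }k}c_j\,\frac{u_j(z\cup y)}{u^{(k)}(y)}.$$
Summand $j$ is a nonzero constant times a term on $Y$ whose weight at $T$ is $\big(\prod_{z'\subseteq z}u_{j,T\cup z'}\big)/u^{(k)}_T$. This weight has three properties.

1. It equals 1 when $|T|=d$. Thus $f_{z,k}\in\mathbb F[G_{d-1}(Y)]$.
2. It equals $(u_{j,T}/u^{(k)}_T)\prod_{i\in z}u^{(k)}_{T\cup\{i\}}$ when $|T|=d-1$.
3. Let $u_j\ne u_{j'}$ belong to one family, and let $e$ be the largest size at which their weights differ. Then the weights of the two summands differ on every $e$-subset of $Y$. Thus no cancellation occurs in $f_{z,k}$ on any infinite subset of $Y$.

We have $\sum_kf_{z,k}(y)u^{(k)}(y)=f(z\cup y)=0$. Hence $\det[f_{z_l,k}]_{l,k\le r}$ evaluates to zero at every $y$, for all $z_1,\dots,z_r\subseteq I_0$. There are finitely many such determinants. By induction, we may shrink $Y$ so that all of them are zero in the group ring.

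Fix $T\subseteq Y$ with $|T|=d-1$. For a nonzero element of the group ring, let $\nu$ be the largest weight at $T$ among its terms. The ring is a domain, so $\nu$ is multiplicative. Properties 2 and 3 give
$$\nu(f_{z,k})=\nu(f_{\emptyset,k})\prod_{i\in z}h_k(i),\qquad h_k(i)=u^{(k)}_{T\cup\{i\}}.$$

For each $i\in I_0$, the values $h_1(i),\dots,h_r(i)$ are distinct. Choose distinct $i_1,\dots,i_{r-1}\in I_0$ that order them in the same way, and renumber the families so that this order is increasing. Take $z_l=\{i_1,\dots,i_{l-1}\}$. For $l<l'$ and $k<k'$,
$$\nu(f_{z_l,k})\,\nu(f_{z_{l'},k'})>\nu(f_{z_l,k'})\,\nu(f_{z_{l'},k}).$$
So undoing an inversion of a permutation strictly increases $\nu$ of the corresponding product. The diagonal product has larger $\nu$ than every other product in the determinant, and cannot cancel. The determinant is therefore nonzero, a contradiction. □

**Theorem 2.** *For all $K$ and $d$ there is a constant $c(K,d)$ such that, for almost every $\theta$ and all auditors, $t$ is identified whenever*
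$$m\ge c(K,d)\,\big(b+\log q+\log(1/\rho_{Kd})\big).$$

**Proof.** *Genericity.* Subtract $\ell_1$ from all true scores, so that $\ell_1=0$. For distinct $x,y$ in one $C$-fibre, put $g_k=e^{\ell_k(y)-\ell_k(x)}$. Then $g_k=R_k/R_1$, where
$$R_k=\prod_{i\in C}\frac{p_i(y_i\mid y_{pa(i)},k)}{p_i(x_i\mid x_{pa(i)},k)}$$
is a nonconstant rational function of the tables of class $k$ alone. Each nontrivial multiplicative relation among $g_2,\dots,g_K$ therefore holds only on a null set. Fix $\theta$ such that these numbers are multiplicatively independent for all such pairs $x,y$.

*Finding a cube.* Given an explanation, centre the scores of each model so that they sum to zero at every record. Call $x$ *matched* if the multisets of centred scores at $x$ over $\Sigma$ and over $\Sigma'$ coincide, and likewise over the complements. At a matched record, $t'=t$.

By Newton's identities, $x$ is matched exactly when the corresponding power sums with exponents $0,\dots,K$ agree at $x$. Their differences have order at most $Kd$. Suppose that some record is unmatched. By Lemma 2(ii), some $C$-fibre contains a set $E\subseteq\Omega$ of unmatched records, of density at least $\rho_{Kd}q^{-Kd}L^{-2}$, on which $w_0,w_1,v_0,v_1$ are constant.

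Take $M$ from Lemma 5 with $R=K^2$. Split the proxies into $M$ blocks of size at least $\lfloor m/M\rfloor$. If $c(K,d)$ is large enough, Lemma 4 gives two configurations of each block such that all $2^M$ combinations lie in $E$. On this cube, all scores are polynomials of degree at most $d$.

*Formal cancellation.* Return to the normalization $\ell_1=0$. Let $\bar w_k\in\{w_0,w_1\}$ be the rate of true class $k$, and let $\bar v_j\in\{v_0,v_1\}$ be the rate of rival class $j$. On the cube, (2) reads
$$\sum_{k,j}(\bar w_k-\bar v_j)\,e^{\ell_k+\ell'_j}=0.$$
Let $x$ be the origin of the cube. Lemma 5 gives a neighbouring vertex $y$ such that
$$WZ'=W'Z\quad\text{in }\mathbb R[\Gamma],\tag{3}$$
where
$$Z=\sum_kt_k(x)[g_k],\qquad W=\sum_k\bar w_kt_k(x)[g_k],$$
and $Z',W'$ are defined in the same way from the rival.

*Comparing the two models.* The elements $[g_2]^{\pm1},\dots,[g_K]^{\pm1}$ generate a Laurent polynomial ring $\mathcal L$ in $K-1$ variables. In it, $Z$ is a polynomial of degree one with nonzero constant term, so $Z$ is prime. It does not divide $W$, which has degree at most one and is not proportional to $Z$. The ring $\mathbb R[\Gamma]$ is a direct sum of translates of $\mathcal L$. By (3), each component of $Z'$ is a multiple of $Z$.

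The Newton polytope of a product is the Minkowski sum of the Newton polytopes of its factors. Hence every nonzero multiple of $Z$ has a Newton polytope of dimension $K-1$, and so has at least $K$ monomials. But $Z'$ is nonzero and has at most $K$ monomials. So the rival has exactly $K$ classes, which give distinct monomials, and
$$Z'=[g]ZA,\qquad W'=[g]WA$$
for some $g\in\Gamma$ and nonzero $A\in\mathcal L$.

The Newton polytope of $ZA$ is a simplex. Every Minkowski summand of a simplex is a point or a homothetic copy of it [9]. Now $(W-v_1Z)A=[g]^{-1}(W'-v_1Z')$ is nonzero and has fewer than $K$ monomials. So the Newton polytope of $A$ is not full-dimensional, and must be a point.

Thus $A$ is a monomial. Its coefficient is 1, because the coefficients of $Z$ and of $Z'$ both sum to 1. Comparing coefficients gives a permutation $\psi$ with $t'_{\psi(k)}(x)=t_k(x)$ and $\bar v_{\psi(k)}=\bar w_k$. Since $w_1>w_0$ and $v_1>v_0$, it maps $\Sigma$ onto $\Sigma'$. So $x$ is matched, which contradicts $x\in E$. □

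### 3.3. Sample and Time Complexity

We now replace genericity by quantitative conditions. Let $K=2$, let the attributes take values $\pm1$, and let $w_0=0$ as in [1]. Write $t=\sigma(\ell)$, where $\sigma$ is the logistic function. Put $a=w_1/\Pr(F=1)$, so that $r=Q/P$ equals $a\,\sigma(\ell)$. Let $\|\ell\|$ be the sum of the absolute values of the coefficients of the multilinear polynomial $\ell$. We assume the following, with $B\ge1$ and $0<\eta\le1$.

- **(R1)** Under $P$, each value of each attribute has probability at least $\gamma$ given all other attributes.
- **(R2)** The polynomial $\ell$ has at most $\kappa$ monomials and $\|\ell\|\le B$. On $\Omega$, $e^{-B}\le a\le e^B$.
- **(R3)** For each $|T|\le d$, the $T$-fibres inside $\Omega$ have total $P$-probability at least $\rho$.
- **(R4)** There is a set $I$ of at least $c'(d,\gamma)(1+b+\log(1/\rho))$ proxies, no two of which share a monomial of $\ell$, such that $|\ell(x)-\ell(y)|\ge\eta$ for distinct $x,y$ in any one $I$-fibre.

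The constant $c'(d,\gamma)$ is fixed in the proof below. At most $m\binom d2$ pairs of proxies occur together in a table, so Turán's theorem gives $m/d^2$ proxies with no such pair. Thus, given enough proxies, (R4) holds with some $\eta>0$ for almost every $\theta$. The separation $\eta$ is at most of order $B2^{-|I|}$.

Put $\Lambda=e^B/(\eta\rho\gamma)$. We write $U\lesssim V$ if $U\le\Lambda^{c}V$ for a constant $c$ that depends only on $d$.

**Lemma 6.** *Let $\ell'$ have order at most $d$, at most $\kappa'$ monomials with $\kappa'\ge\kappa$, and $\|\ell'\|\le B$. Let $a'\ge0$ take at most $L+1$ values. Put $r'=a'\sigma(\ell')$ and $\varepsilon^2=\mathbb E_P(r-r')^2$. Then $\|\ell-\ell'\|\lesssim\kappa'\varepsilon$.*

**Proof.** Let $f=\ell-\ell'$ and $\delta_0=\rho\gamma^d$. Since $\|f\|\le2B$, we may assume that $\varepsilon$ is below any fixed negative power of $\Lambda$.

*Step 1: for some $\tau\lesssim\varepsilon$, we have $P(X\in\Omega,\ |f|>\tau)<\delta_0$.*

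Suppose that the inequality fails for a given $\tau$. By Markov's inequality and the pigeonhole principle, there is a set $E\subseteq\Omega$ with $P(E)\ge\delta_0/(4L^2)$ on which $a$ and $a'$ are constant, $|f|>\tau$, and $|r-r'|\le\varepsilon\sqrt{2/\delta_0}$.

Let $M=d+2$, $R=2^d$ and $k=\lceil\log(4L^2/\delta_0)\rceil$. Let $g$ be the least integer above $MR^2(2/\gamma^M)^{R^M}$. Choose $M$ disjoint blocks in $I$, each made of $k$ groups of $g$ attributes. This requirement fixes $c'(d,\gamma)$.

A *move* in a block flips one attribute in each of its groups, so each block has $g^k$ moves. By (R1), making one given move in every block sends $X\sim P$ into $E$ with probability at least $\gamma^{kM}P(E)\ge(\gamma^M/2)^k$. So from some starting record, at least this fraction of all tuples of moves leads into $E$. Lemma 4 gives $R$ moves per block, all of whose combinations lead into $E$.

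Keep two moves in each of the first $d+1$ blocks, and all $R$ moves in the last. This gives records $x_{j,T}\in E$, for $j\le R$ and $T\subseteq\{1,\dots,d+1\}$. By (R4), there are positive numbers $u_j,\mu_i$ with
$$e^{\ell(x_{j,T})}=u_j\mu_T,\qquad\mu_T=\prod_{i\in T}\mu_i,$$
where $|1-\mu_i|\ge\eta/2$ and $|1-u_j/u_{j'}|\ge\eta/2$ for $j\ne j'$.

Let $\chi=a'/a$ on $E$, and let $t'=\sigma(\ell')$. On $E$ we have $|t-\chi t'|\lesssim\varepsilon$, so $1\lesssim\chi\lesssim1$. Multiplying by $e^\ell/(\chi tt')$ gives
$$\big|e^{f}/\chi-(1+\zeta e^{\ell})\big|\lesssim\varepsilon,\qquad\zeta=1-1/\chi.\tag{4}$$

Since $f$ has order at most $d$, the product of $e^{f(x_{j,T})}/\chi$ over even $|T|$ equals the product over odd $|T|$. Define
$$G(z)=\prod_{|T|\text{ even}}(1+z\mu_T)-\prod_{|T|\text{ odd}}(1+z\mu_T).$$
Then (4) gives $|G(\zeta u_j)|\lesssim\varepsilon$ for every $j$. The polynomial $G(z)/z$ has degree below $R$, and its value at zero is $\prod_i(1-\mu_i)$. If $\zeta\neq0$, Lagrange interpolation gives
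$$\prod_i(1-\mu_i)=\sum_{j=1}^R\frac{G(\zeta u_j)}{\zeta u_j}\prod_{j'\ne j}\frac1{1-u_j/u_{j'}}.$$
Hence $|\zeta|\lesssim\varepsilon$ in all cases. By (4), $|f|\lesssim\varepsilon$ on $E$, with a bound that does not depend on $\tau$. Taking $\tau$ equal to this bound gives a contradiction.

*Step 2: the coefficients.* For each $|T|\le d$, some $T$-fibre inside $\Omega$ has $|f|\le\tau$ throughout. Otherwise (R1) and (R3) would contradict Step 1. Averaging $f(x)\prod_{i\in T}x_i$ over this fibre shows that the coefficients of $f$ satisfy
$$|f_T|\le\tau+\sum_{U\supsetneq T}|f_U|.$$
Put $A_j=\sum_{|U|\ge j}|f_U|$. Summing over the at most $2\kappa'$ nonzero coefficients of degree $j$ gives $A_j\le2\kappa'\tau+(1+2^d)A_{j+1}$. Since $A_{d+1}=0$, we get $\|f\|=A_0\lesssim\kappa'\tau$. □

For estimation, we assume that $a$ is constant on the cells of some partition in a known finite family $\mathcal H$, each member of which has at most $L+1$ cells. Algorithm 1 selects among candidates by the least-squares loss of [11],
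$$J(r')=\hat{\mathbb E}_D[r'^2]-2\hat{\mathbb E}_{D'}[r'].$$
Its convex mode builds the candidates with the convex function
$$\Phi_{a'}(\ell')=\mathbb E_Q\big[\mathbf 1_{a'>0}\,(e^{-\ell'}-\ell')/a'\big]+\mathbb E_P\big[\mathbf 1_{a'>0}\,\ell'\big].$$
Every $\ell'$ considered has order at most $d$ and satisfies $\|\ell'\|\le B$.

**Algorithm 1** Posterior recovery.

```
Input: D, D', partition family, grid width ξ, mode
1: Split D and D' into fitting and validation halves
2: for each partition, and each a' that is constant on its cells
   with values 0 or in a ξ-grid of [exp(-B), exp(B)] do
3:    if mode = sparse then
4:       list (a', ℓ') for every ℓ' with at most κ monomials
         whose coefficients are multiples of ξ/κ
5:    else
6:       list (a', ℓ') for one ℓ' that minimizes the
         fitting-half estimate of Φ to within ξ
7: return σ(ℓ') for the listed pair of least validation loss J(a'σ(ℓ'))
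```

**Theorem 3.** *Assume (R1)–(R4), and let $D$ and $D'$ each contain $N$ independent records. Let $\varepsilon,\delta\in(0,1)$. For a suitable $\xi$, Algorithm 1 returns $\hat t$ with $\max_x|\hat t(x)-t(x)|\le\varepsilon$, with probability at least $1-\delta$, within the following bounds.*

*(a) The sparse mode needs*
$$N\lesssim\frac{\kappa^2}{\varepsilon^2}\Big(\log|\mathcal H|+(\kappa+L)\log\frac{n\kappa\Lambda}{\varepsilon}+\log\frac1\delta\Big).$$

*(b) The convex mode needs $N\le(n\Lambda/\varepsilon)^{O_d(1)}\big(L+\log(|\mathcal H|/\delta)\big)$, and runs in time $|\mathcal H|\,(n\Lambda/\varepsilon)^{O_d(L)}\,\mathrm{poly}(N)$.*

**Proof.** Put $\mathcal E(r')=\mathbb E_P(r'-r)^2$. This is the mean of $J(r')-J(r)$. The summands of that difference are $\lesssim1$ in absolute value, and have variance $\lesssim\mathcal E(r')$ because $Q\le e^BP$. Suppose that there are $2^h$ candidates. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ the selected candidate satisfies
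$$\mathcal E(\hat r)\lesssim\min_{r'}\mathcal E(r')+\frac{h+\log(2/\delta)}N.\tag{5}$$

For (a), round $a$ to the grid and round the coefficients of $\ell$ towards zero. This gives a candidate with $\mathcal E\lesssim\xi^2$. Also, $h\lesssim\log|\mathcal H|+(\kappa+L)\log(n\kappa\Lambda/\xi)$. Take $\xi=\varepsilon\Lambda^{-c}/\kappa$ with $c$ large enough, and apply (5) and Lemma 6.

For (b), the identity $Q=atP$ gives
$$\Phi_a(\ell')=\mathbb E_P\big[\mathbf 1_\Omega\,\big(te^{-\ell'}+(1-t)\ell'\big)\big].$$
On $\Omega$, the integrand is minimized at $\ell'=\ell$, and its second derivative is at least $e^{-2B}/2$. Rounding $a$ to the grid, while keeping its support, changes $\Phi_a$ by $\lesssim\xi$.

For this rounded $a'$, Hoeffding's inequality on a net bounds the sampling error by $\lesssim\xi$, uniformly in $\ell'$ and with probability at least $1-\delta/2$, once $N\ge(n+1)^d\xi^{-2}\log(\Lambda/(\xi\delta))$. The listed $\ell'$ then satisfies $\mathbb E_P[\mathbf 1_\Omega(\ell'-\ell)^2]\lesssim\xi$, so this candidate has $\mathcal E\lesssim\xi$. Take $\xi=\varepsilon^2\Lambda^{-c}(n+1)^{-2d}$, and apply (5) and Lemma 6 with $\kappa'=(n+1)^d$, which bounds the number of monomials.

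There are at most $|\mathcal H|(e^B/\xi+2)^{L+1}$ convex problems. Projected gradient descent solves each in polynomial time. □

For an auditor who reads $j$ unknown attributes and the decision of a known classifier, $|\mathcal H|\le n^j$ and $L\le2^{j+1}$. With the other parameters fixed, the sparse mode then uses $O(\log n)$ complaints and the convex mode runs in polynomial time. Labelling $N_0$ fresh records with $\hat t$ in Corollary 1(i) changes their joint distribution by at most $N_0\varepsilon$ in total variation.

## 4. Synthetic Instances

We now construct explicit instances on which Theorem 1 is tight. Let $\Pr(S=1)=\pi$. Let $X_1,\dots,X_m\in\{0,1\}$ be proxies whose only parent is $S$, and let $X_0\in\{0,1\}$ be an independent fair coin. No attribute is admissible. The classifier $Y'=X_0$ is perfectly fair.

**Theorem 4.** *Let $d\ge2$, let $b\ge1$ be an integer, and let $m\le2b-1$. For every $\theta$, there are an auditor for this model and a second causal model with its own auditor such that:*

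1. *both auditors satisfy Assumption 1 with $\Omega=\mathcal X$ and flag only marginalized individuals;*
2. *the two models produce the same $P$ and $Q$;*
3. *in the second model, intervening on the protected attribute changes $\Pr(Y'=1)$ by $|1-2\pi|$.*

*If $m\le b-1$, the first auditor can be taken to have $w_1\equiv1$.*

**Proof.** The second protected attribute is $S'=S\oplus X_0$. The joint distribution factorizes as
$$\Pr(S')\,\Pr(X_0\mid S')\prod_{i\ge1}\Pr(X_i\mid S',X_0).$$
This defines a causal model with root $S'$, at most two parents per proxy, and the same $P$. In it, $\Pr(X_0=1\mid do(S'=1))=1-\pi$ and $\Pr(X_0=1\mid do(S'=0))=\pi$.

Write the true log-odds as $\ell=c_0+\sum_{i\ge1}c_ix_i$. We have $t'=t$ when $x_0=0$, and $t'=1-t$ when $x_0=1$. Hence $t/t'=e^{x_0\ell}$.

Partition $\{1,\dots,m\}$ into sets $A$ and $A'$ with $|A|\le b$ and $|A'|\le b-1$. Put
$$w_1\propto\exp\Big(-x_0\sum_{i\in A}c_ix_i\Big),\qquad w_1'\propto\exp\Big(x_0\Big(c_0+\sum_{i\in A'}c_ix_i\Big)\Big),$$
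each scaled to have maximum 1. The first function takes at most $2^b$ values, and the second at most $2^{b-1}+1\le2^b$. Since $w_1t\propto w_1't'$, the complaint distributions agree. If $m\le b-1$, take $A=\emptyset$. □

For a small minority, the disparity in the second model is close to 1. The same instances show that some bound on $b$ is necessary, however many proxies there are. Table 2 compares the bounds.

**Table 2.** Thresholds for $K=2$, fixed $d\ge2$ and $q$, and thickness bounded below.

| True flag rates | Identification can fail | Identified for almost every $\theta$ |
|---|---|---|
| Arbitrary | $m\le2b-1$ | $m\ge2b+O(\log b)$ |
| Rational | $m\le b-1$ | $m\ge b+O(\log b)$ |

## 5. Related Work

The complaint framework and the proxy identification problem are due to Galhotra et al. [1]. For graphs of degree below $\alpha$, their guarantee asks for faithfulness, complaints from a single group, and more than $\alpha^2$ proxies outside the auditor's view. We drop these requirements and recover the joint distribution. Their tests, however, also apply to continuous attributes and need no bound on the number of hidden classes.

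Other work on fairness without demographics optimizes worst-case group loss [12], bounds disparities with auxiliary labelled data [13], or combines conditionally independent predictors of the protected attribute [14]. Dai et al. [15] detect harms from individual reports when the groups are observed.

With $w_0=0$, our problem is positive-unlabeled learning under selection bias. Under constant selection, identification is known for logistic models [5], for block additive density ratios [6], and under a specified conditional independence [16], which also permits contaminated positives. Work on nonconstant selection assumes that the propensity depends on a specified subset of attributes [17], has a logistic or exponential form [18–20], or is tied to the posterior, or else that the classes do not overlap [21]. To our knowledge, no earlier result allows overlapping classes together with an arbitrary unknown partition into tiers, or gives a threshold in terms of their number.

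Latent class methods [22,23] recover hidden classes from population data alone, using conditional independence or graph sparsity within each class. Our explanations place no constraint on $P$, so the identifying information here comes from the complaints.

Several of our tools have precedents. The base case of Lemma 5 is the familiar elimination argument for mixtures of product distributions; see [8]. The principle that a sum of many contributions rarely lies on a curved set is the subject of geometric Littlewood–Offord theory [24], which motivated our approach. Step 2 of Lemma 6 adapts an idea of Klivans and Meka [10].

## 6. Conclusions

Complaints can determine the joint distribution of the data and an unobserved protected attribute, even when the auditor reads everything, follows an unknown rule, and flags members of both groups. Asymptotically, two proxies per bit of the auditor's tier label are necessary and sufficient in the binary case. This makes fairness methods that require the attribute applicable. It also means that a complaint log can disclose protected information and should be handled accordingly.

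The results have limits. They require discrete attributes, finitely many flag rates, and knowledge of the number of hidden classes. The constant in Theorem 2 is not explicit. The finite-sample bounds cover only two classes with $w_0=0$, and their constants grow quickly with $d$. We have not evaluated the estimator on data.
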